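# Exact optimal storage capacity of fully connected neural networks in the low-temperature limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal storage capacity of a fully connected network of binary neurons with noisy parallel dynamics is determined rigorously as the temperature $T$ tends to zero, after the limit of large size. The couplings are normalized and have no self-interactions, but need not be symmetric. An unbiased random pattern counts as stored if, from some initial state, its overlap with the network stays at least $m$ for a long time. The answer depends on $\kappa=T\,\mathrm{artanh}\,m$ and $\lambda=(1-m)/[T^2\log^2(1/T)\log\log(1/T)]$. When $\kappa$ has a positive limit, the capacity tends to Gardner's value at that margin. When $\kappa\to0$, it tends to $\max\{2,1/(1-\lambda)\}$ for $\lambda<1$ and is infinite for $\lambda>1$. The upper bounds cover all such couplings. The matching networks have retrieval states with extensive basins and exponentially long lifetimes. Above two patterns per neuron, these basins lie close to the patterns but need not contain them.

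## I. Introduction

A network of $N$ binary neurons can hold about $2N$ random patterns as fixed points of its noiseless dynamics [1]. If each local field must exceed a margin $k\ge0$, the number becomes $\alpha_G(k)N$, where
$$\alpha_G(k)=1/\mathbb E(k-g)_+^2,\qquad g\sim N(0,1).$$
This formula is due to Gardner [2] and has since been proved [3,4].

At positive temperature there are no fixed points, and recall is never perfect. Shim, Kim and Choi [5] therefore defined a capacity $\alpha_c(m,T)$ by asking that the time-averaged overlap with each pattern exceed a tolerance parameter $m$. They evaluated it for extremely diluted networks under a replica-symmetric ansatz, and obtained $\alpha_c=2$ for every $m$ at $T=0$. They also noted that a one-step, site-by-site criterion gives $\alpha_G(T\,\mathrm{artanh}\,m)$. The fully connected network was left open.

Related work treats errors in a single perceptron [6], training with noise [7], the connection between margins and basins [8], and error-tolerant storage by the Hebb rule [9]. Networks are also known with $e^{c\sqrt N}$ [10] or $e^{cN}$ [11] robust states, but those states are highly structured. None of these results determines the optimal capacity for random patterns under the true dynamics. The difficulty is that the tolerated errors can be chosen together with the couplings, and they feed back into every field.

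In this paper the fully connected problem is solved in the limit $T\to0$. Gardner's formula remains exact up to a sharply located tolerance, of order $T^2\log^2(1/T)\log\log(1/T)$. The capacity then leaves the value 2 along an explicit curve, and diverges at exactly twice that tolerance.

The mechanism is as follows. Beyond $2N$ patterns, any network that works must keep its retrieval states near a subspace of codimension about $\kappa^2N$. Each of the corresponding linear constraints can be fitted to $N$ patterns at no cost. Every other pattern must be moved onto it, and the least possible price is $\frac12\log\log(1/T)$ wrong neurons per constraint.

Section II gives the definitions, the theorem and the tools. The upper bounds are proved in Sec. III, and networks attaining them are built in Sec. IV. Section V discusses the scope of the result.

## II. Storage capacity under noisy dynamics

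A matrix $J$ is *admissible* if $J_{ii}=0$ and $\sum_jJ_{ij}^2\le1$ for each $i$. The neurons are updated simultaneously and independently:
$$P[s_i(t+1)=\pm1]=\tfrac12\{1\pm\tanh[(Js(t))_i/T]\}.$$
The $p=\alpha N$ patterns $\xi^\mu$ are independent and uniform on $\{\pm1\}^N$. They form the rows of a matrix $\Xi$. The overlap with a pattern $\xi$ is $M(t)=\xi\cdot s(t)/N$.

We use a weak criterion for upper bounds and a strong one for lower bounds.

* Fix any times $N_t\to\infty$ with $N^{-1}\log N_t\to0$. Following Ref. [5], $J$ *recalls* $\xi$ if some initial state gives $N_t^{-1}\sum_{t=1}^{N_t}\mathbb EM(t)\ge m$. Let $\alpha_+(m,T)$ be the supremum of the $\alpha$ for which, with probability not tending to zero, some admissible $J$ recalls all $p$ patterns.
* We say that $J$ *retains* $\xi$ with strength $a>0$ if there is a state $z$ with the following property. From every initial state within Hamming distance $aN$ of $z$, with probability at least $1-e^{-aN}$, one has $M(t)\ge m+a$ for all $t\le e^{aN}$. Let $\alpha_-(m,T)$ be the supremum of the $\alpha$ for which, with probability tending to one, some admissible $J$ retains all $p$ patterns with a strength independent of $N$.

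Then $\alpha_-\le\alpha_+$, and both are nonincreasing in $m$. Put
$$\kappa=T\,\mathrm{artanh}\,m,\qquad \lambda=\frac{1-m}{T^2\log^2(1/T)\,\log\log(1/T)}.$$

**Theorem.** *Let $T\to0$ with $m=m(T)\in(0,1)$.*

*(i) If $\kappa\to\kappa_0\in(0,\infty)$, then $\alpha_\pm\to\alpha_G(\kappa_0)$.*

*(ii) If $\kappa\to0$ and $\lambda\to\lambda_0\in[0,1)$, then*
$$\alpha_\pm\to\max\Big\{2,\frac1{1-\lambda_0}\Big\}.$$

*(iii) If $\liminf\lambda>1$, then $\alpha_\pm=\infty$ for all small $T$. In fact, for large $N$ one admissible $J$ retains all but an exponentially small fraction of the $2^N$ possible patterns.*

**Conventions.** The limit $N\to\infty$ is taken first, and $o(\cdot)$ refers to the subsequent limit $T\to0$. Constants $c,C$ do not depend on $N$, $m$ or $T$. "With high probability" means with probability tending to one as $N\to\infty$. "With overwhelming probability" means with failure probability at most $e^{-aN}$, where $a>0$ may depend on $m$ and $T$. Integer parts are omitted.

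A single subscript denotes a row of a coupling matrix, or a column of a matrix with $p$ rows. The entrywise product is written $\circ$. An inequality between vectors in $\mathbb R^p$ holds *mostly* if it fails in only $o(p)$ coordinates.

Write
$$D=(1-m)/2,\qquad L=\log(1/D),$$
so that $e^{2\kappa/T}=(1-D)/D$. Monotonicity in $m$ will reduce the theorem to case (i) and the case $\lambda\to\lambda_0\in(0,\infty)$. In both, $D\to0$. In the second,
$$D\sim\tfrac12\lambda_0\kappa^2\log L,\qquad L\sim2\log(1/\kappa).\tag{1}$$

**Tools.** We use nets, Gaussian concentration, and the Hoeffding, Bernstein and Hanson–Wright inequalities [12], together with the facts below. In T1 and T2, $X$ is a $p\times n$ matrix of independent uniform signs, with $p/n$ bounded above and below.

**T1** [12,13]. With probability $1-e^{-cn}$, $\|X\|\le C\sqrt n$. If $p/n$ exceeds a constant larger than 1, the least singular value is at least $c\sqrt n$ with the same probability.

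**T2** [14, Theorems I and II]. Let $g$ be a standard Gaussian vector. Each of the following holds with probability $1-O(n^{-2})$, for fixed $\delta>0$.

* Let $\mathcal K$ be a closed subset of the unit ball of $\mathbb R^p$ whose *excess width* $\mathcal E=\mathbb E\min_{y\in\mathcal K}(\sqrt n\|y\|+g\cdot y)$ is at least $c\sqrt n$. Then $\min_{\mathcal K}\|X^{\mathsf T}y\|\ge(1-\delta)\mathcal E$. If $\mathcal K$ is convex, this minimum is also at most $(1+\delta)\mathcal E$.
* A closed convex cone contains a nonzero $y$ with $X^{\mathsf T}y=0$ if $\mathbb E(\max g\cdot y)_+^2\ge(1+\delta)n$, the maximum being over its unit vectors.

**T3** [15]. Let $\mathcal A\subset\{\pm1\}^q$ have uniform measure $P$. The Hamming distance between $\mathcal A$ and $-\mathcal A$ is at most $\sqrt{2q\log(1/P)}$. Moreover, every $y$ outside a set of measure $e^{-t^2/4}/P$ admits a probability measure $\nu$ on $\mathcal A$ with $\sum_j\nu(y'_j\ne y_j)^2\le t^2$.

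**T4** (dual Sudakov inequality [16]). For any norm $\|\cdot\|_*$, a Euclidean ball of radius $R$ is covered by $\exp[C(R\,\mathbb E\|g\|_*/\delta)^2]$ balls of $\|\cdot\|_*$-radius $\delta$.

**T5** [17]. A list of $q\ge\nu$ polynomials of degree at most two in $\nu$ real variables has at most $(Cq/\nu)^\nu$ sign patterns, zeros included.

**T6** (hypercontractivity [18]). Two standard Gaussian vectors with correlation $u\in[0,1]$ both lie in a given set of Gaussian measure $P$ with probability at most $P^{2/(1+u)}$.

We need Gardner's threshold in a form that survives perturbations.

**Lemma 1.** *Let $X$ be as above with $p/n\to\alpha$. The following hold with probability $1-O(n^{-2})$.*

*(a) If $k\ge0$ and $\alpha>\alpha_G(k)$, then for every $w$ at least $cp$ coordinates of $Xw$ are at most $(k-c)\|w\|$.*

*(b) If $k>0$ and $\alpha<\alpha_G(k)$, there is a constant $k_*$ such that, with $\mathcal Q=[k,k_*]^p$, the set $\{w:\|w\|\le1,\ Xw\in\mathcal Q\}$ is nonempty. Its distance from any $w$ in the unit ball is at most $Cn^{-1/2}\,\mathrm{dist}(Xw,\mathcal Q)$.*

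*Proof.* (a) By T1 and Cauchy–Schwarz, it suffices to show $\|(k-Xw)_+\|_1\ge cp$ for unit $w$.

Suppose $k>0$. By discarding rows, assume $\alpha=\alpha_G(k_1)$ with $0<k_1<k$. Put $\psi(g)=(k_1-g)_+$ and
$$\mathcal K=\Big\{y\in[0,R]^p:\ \sum y_\mu\ge(1-\delta)p\,\mathbb E\psi\Big\}.$$
For small $\delta$ and large $R$, its excess width is $k_1p\,\mathbb E\psi$ up to a small relative error. The lower bound follows from $g\cdot y\ge k_1\sum y_\mu-\|\psi(g)\|\|y\|$, and the upper bound from the test point $\min(\psi(g),R)$. After rescaling, T2 gives $y\in\mathcal K$ with $\|X^{\mathsf T}y\|\le(k-c)\sum y_\mu$. Hence $y\cdot(k-Xw)\ge c'p$, as required.

Suppose $k=0$, so that $\alpha>2$. For the cone generated by $[1/R,R]^p$, the expectation in T2, divided by $p$, approaches $1/2$ for large $R$. Thus $X^{\mathsf T}y=0$ for some $y$ in this box, and $\|(Xw)_+\|_1\le R^2\|(-Xw)_+\|_1$. Also $\|Xw\|_1\ge cp$. Indeed, for small $c'$, T1 holds simultaneously after deleting any $c'p$ rows, so the $c'p$ largest coordinates of $|Xw|$ are bounded below.

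(b) Choose $k_*$ with $\mathbb E\,\mathrm{dist}(g,[k,k_*])^2<1/\alpha$, and let $\phi(y)=\min_{h\in\mathcal Q}h\cdot y$. For unit $y$ we have $g\cdot y\ge\phi(y)-\mathrm{dist}(g,\mathcal Q)$. So the set $\{\|y\|=1,\ \phi(y)\ge t\sqrt n\}$ has excess width at least $(t+4c)\sqrt n$. Apply T2 for the finitely many relevant values $t=-c,0,c,2c,\dots$. This gives
$$\|X^{\mathsf T}y\|\ge\phi(y)+c\sqrt n\|y\|\quad\text{for all }y.$$
By convex separation, each $e$ with $\|e\|\le c\sqrt n$ admits $w'$ in the unit ball with $Xw'+e\in\mathcal Q$. The choice $e=0$ shows nonemptiness.

Now let $Xw-e\in\mathcal Q$ with $e\neq0$, and set $t=\|e\|/(c\sqrt n)$. Choose $w'$ for the vector $e/t$. Then $(w+tw')/(1+t)$ lies in the set and is within $2t$ of $w$. ∎

## III. Upper bounds for arbitrary couplings

We first extract from the dynamics one state for each pattern.

**Lemma 2.** *Suppose $J$ recalls all the patterns. Then there is a sign matrix $S$, differing from $\Xi$ in at most $(1+o(1))DpN$ entries, such that $\Xi\circ(SJ^{\mathsf T})\ge(1-o(1))\kappa$ outside $o(pN)$ entries.*

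*Proof.* Fix a pattern. Let $e(s)$ be the fraction of wrong neurons in $s$, and let
$$f(s)=N^{-1}\sum_i\big(1+e^{2\xi_i(Js)_i/T}\big)^{-1}$$
be its expected value one step later. The time-averaged expectations of $e$ and $f$ are at most $D$ and $D+1/N_t\le2D$. With $\delta=L^{-1/2}$, some state therefore satisfies $e+\delta f/2\le(1+\delta)D$.

A neuron with $\xi_i(Js)_i<(1-\delta)\kappa$ contributes at least $D^{1-\delta}/2$ to the sum defining $f$. The fraction of such neurons is thus at most $8D^\delta/\delta=o(1)$. Take these states as the rows of $S$. ∎

The matrix $S$ may depend on $\Xi$ in an arbitrary way. The next lemma controls this dependence. Its pigeonhole step is adapted from the partial colouring method of discrepancy theory [19].

**Lemma 3.** *Fix $k\ge0$ and $\alpha>\alpha_G(k)$. With high probability, the conclusions below hold for all choices of:*

* *a sign matrix $S$ differing from $\Xi$ in at most $2DpN$ entries;*
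* *an admissible $W$, and a set $U$ of at most $NL^{-3/2}$ neurons;*
* *a $p\times N$ matrix $Z$ whose columns lie in the sum of $\mathrm{span}\{S_j:j\in U\}$ and a subspace of dimension at most $DN$.*

*Put $H=SW^{\mathsf T}+Z$. Let $I\subset U^c$ consist of columns with $\Xi_i\circ H_i\ge k$ outside $\zeta p$ coordinates, for a given $\zeta=o(1)$.*

*(a) If $k>0$, then $|I|=o(N)$.*

*(b) If $k=0$, then all but $o(N)$ of the $i\in I$ satisfy $|H_i|\le\sqrt DL^8$ mostly. When $U=\emptyset$, there are only $O(N/L^2)$ exceptions.*

*Proof.* Put $\tau=\sqrt DL^5$ and $E=S-\Xi$. Since $\|E\|_F^2\le8DpN$, truncating the singular values gives $E=E'+E''$ with
$$\mathrm{rank}\,E'\le8NL^{-10},\qquad\|E''\|\le\tau\sqrt p.$$
Partition $U^c$ into groups of size $\tau^2N$, and let $G(i)$ be the group of $i$. Because $W_{ii}=0$, averaging over partitions yields one with $\sum_i\|W_{i,G(i)}\|^2\le C\tau^2N$.

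For a group $G$, write $X=\Xi_{G^c}$ and $Y=\Xi_G$. For $i\in G$,
$$H_i=Xw_i+O_i+\varepsilon_i,$$
where $w_i=W_{i,G^c}$, $O_i=E'W_i+Z_i$ and $\varepsilon_i=YW_{i,G}+E''W_i$. By T1, $\sum_i\|\varepsilon_i\|^2\le C\tau^2pN$. Remove from $I$ the $O(N/L^2)$ columns with $\|\varepsilon_i\|^2>\tau^2L^2p$. The others have $|\varepsilon_i|\le\tau L^2$ outside $p/L^2$ coordinates, so
$$Y_i\circ(Xw_i+O_i)\ge k-\tau L^2\quad\text{outside }(\zeta+L^{-2})p\text{ coordinates}.\tag{2}$$

Now fix $U$, $G$ and $X$, and let $Y$ vary. A *witness* for $Y$ consists of the following data, subject to Eq. (2) for all $i\in I_G$:

* a matrix $E$ with at most $2DpN$ nonzero entries, all $\pm2$;
* a set $I_G\subset G$, and vectors $w_i$ in the unit ball;
* a $p\times|G|$ matrix $O$ that is the sum of a matrix of rank at most $DN$ and one with columns in $\mathrm{range}\,E'+\mathrm{span}\{X_j+E_j:j\in U\}$.

Cut the real line at the multiples of $\tau$ in $[-1/\tau,1/\tau]$. The *colour* of a witness records $E$, $I_G$, and the cell of each entry of $O$.

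There are at most $\exp(CDLpN)=\exp(CL^{-9}p|G|)$ choices of $E$. Given $E$, the entries of $O$ are quadratic polynomials in
$$\nu=(8NL^{-10}+|U|)|G|+DN(p+|G|)$$
variables. Apply T5 with $q\le Cp|G|/\tau^2$, so that $\log(q/\nu)\le CL$. The number of colours is then at most
$$e^{C\omega p|G|},\qquad \omega=L^{-9}+L|U|/N=o(1).$$

Call $Y'$ a *partner* of $Y$ if it differs from $-Y$ in at most $C_1\sqrt\omega\,p|G|$ entries. For a given colour, consider the $Y$ that have a witness of this colour while none of their partners does. This set contains no pair of partners, so by T3 it has measure at most $e^{-C_1^2\omega p|G|/2}$. Take $C_1$ large, and sum over the colours and the at most $4^N$ pairs $(U,G)$. With high probability, every witness for the true $Y$ shares its colour with a witness $(w',O')$ for some partner $Y'$.

Remove from $I$ the columns in which $Y'_i$ and $-Y_i$ differ in more than $\omega^{1/4}p$ places. There are at most $C\omega^{1/4}N$ of these in all, which is $O(N/L^2)$ if $U=\emptyset$.

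For a remaining $i$, mostly we have $Y'_i=-Y_i$, both versions of Eq. (2), and $|Xw_i|,|Xw'_i|\le1/(4\tau)$. At such a coordinate the common cell of $O_i$ and $O'_i$ is bounded, since otherwise one version of Eq. (2) would fail. These entries therefore differ by at most $\tau$. It follows that
$$Y_i\circ X(w_i-w'_i)\ge Y_i\circ H_i+k-3\tau L^2\quad\text{mostly}.\tag{3}$$

With high probability Lemma 1(a) holds for all $N$ matrices $\mathrm{diag}(\Xi_i)\,\Xi_{\{i\}^c}$. If $k>0$, the right side of Eq. (3) is mostly at least $2k-o(1)$, while $\|w_i-w'_i\|\le2$. This contradicts Lemma 1(a), so no column remains.

If $k=0$, Lemma 1(a) gives $\|w_i-w'_i\|\le C\tau L^2$. By T1, the left side of Eq. (3) is then mostly at most $\tau L^3/2$. Hence $0\le Y_i\circ H_i\le\tau L^3$ mostly. ∎

**Upper bound in (i).** Let $\alpha>\alpha_G(\kappa_0)$, and choose $0<k<\kappa_0$ with $\alpha>\alpha_G(k)$. If $J$ recalled all patterns, Lemma 2 would give $|I|=(1-o(1))N$ for $W=J$, $Z=0$, $U=\emptyset$. With high probability this is excluded by Lemma 3(a). ∎

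For the rest of this section assume Eq. (1) and $\alpha>2$. Fix $\gamma\in(0,1)$ and put
$$n=(1-\gamma)\kappa^2N,\qquad\rho=e^{-(\log L)^2}.$$
We show that the retrieval states obey about $n$ independent linear constraints, spread over many neurons.

**Lemma 4.** *With high probability, whenever an admissible $J$ recalls all patterns and $S$ is as in Lemma 2, there is an $n\times N$ matrix $A$ with the following properties. Its rows have norm at most one. One has $|SA^{\mathsf T}|\le\kappa L^9$ outside $o(pn)$ entries. The columns of squared norm at most $\sqrt\kappa$ form a matrix with $(1-o(1))n$ singular values at least $\rho$.*

*Proof.* Note that $\sqrt DL^8\le\kappa L^9$. By Lemmas 2 and 3(b), there is a set $I$ of $(1-o(1))N$ neurons with
$$(1-o(1))\kappa\le\Xi_i\circ SJ_i\le\kappa L^9\quad\text{mostly}.\tag{4}$$

*Step 1: exceptional neurons.* Let $U$ consist of the $j$ for which at least one of the following holds:

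1. $S_j$ and $\Xi_j$ differ in more than $\sqrt Dp$ places;
2. $\sum_iJ_{ij}^2>L^2$;
3. $J_{ij}^2>\kappa$ for some $i\in I$.

The first two classes have size $O(N/L^2)$. For $j$ in the third class but not the first, set $W_j=-\mathrm{sgn}(J_{ij})(J_i-J_{ij}e_j)$, and set the other rows of $W$ to zero. Then $W$ is admissible, and Eq. (4) gives $\Xi_j\circ SW_j\ge\sqrt\kappa/2$ mostly. By Lemma 3(b), there are only $O(N/L^2)$ such $j$. Thus $|U|=O(N/L^2)$.

*Step 2: the rows span many directions.* Let $\mathcal V\subset\mathbb R^{U^c}$ be any subspace of dimension at most $n$, with projector $\Pi$. We claim that at least $\gamma N/4$ indices $i\in I\setminus U$ satisfy
$$\mathrm{dist}(J_{i,U^c},\mathcal V)>L^{-10}.\tag{5}$$
Since $\mathrm{tr}\,\Pi\le n$, at least $\gamma N/2$ indices have $\Pi_{ii}\le(1-\gamma/2)\kappa^2$. Suppose such an $i$ lies in $I\setminus U$ and violates Eq. (5). Write $J_i=J_{i,U}+v+u$, where $v=\Pi J_i$ and $\|u\|\le L^{-10}$. Because $J_{ii}=0$,
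$$|u_i|=|v_i|\le\sqrt{\Pi_{ii}}\le(1-\gamma/4)\kappa.$$
Set $W_i=L^{10}(u-u_ie_i)$ and $Z_i=L^{10}S(J_{i,U}+v)$ for these $i$, and zero for the others. As $n\le DN$, Lemma 3(b) applies. But
$$\Xi_i\circ H_i=L^{10}\,\Xi_i\circ(SJ_i-u_iS_i)\ge\gamma\kappa L^{10}/5\quad\text{mostly}.$$
So there are only $o(N)$ such $i$, which proves the claim.

*Step 3: sampling.* Choose the $n$ rows of $A$ in turn, each uniformly among the $J_i$ with $i\in I\setminus U$ that satisfy Eq. (5). Here $\mathcal V$ is the span of the earlier rows restricted to $U^c$.

The matrix $A_{U^c}A_{U^c}^{\mathsf T}$ has determinant at least $L^{-20n}$ and trace at most $n$. If $t$ singular values of $A_{U^c}$ are below $\rho$, then $L^{-20n}\le\rho^{2t}e^n$. Hence $t=o(n)$.

For $j\notin U$, each $A_{lj}^2$ is at most $\kappa$ and has conditional mean at most $4L^2/(\gamma N)$. Therefore $\mathbb E\exp(\sum_lA_{lj}^2/\kappa)\le\exp(8\kappa L^2/\gamma)\le2$. For some outcome, at most $2Ne^{-1/\sqrt\kappa}=o(n)$ of these columns have squared norm above $\sqrt\kappa$. By interlacing, deleting them lowers the number of singular values at least $\rho$ by only $o(n)$. ∎

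These constraints reduce the entropy of $S$, and the reduction persists under noise. Let $\mathrm{Ent}$ denote Shannon entropy. For a random sign array $s$, let $s^x$ be obtained by flipping each entry independently with probability $e^{-x}$.

**Lemma 5.** *Let $S$ be a random sign matrix that always admits an $A$ as in Lemma 4. Uniformly for $(\log L)^3\le x\le L/10$,*
$$\mathrm{Ent}(S^x)\le pN\log2-(\tfrac12-o(1))\,n(p-N)\,x.$$

*Proof.* We begin with a small-ball bound. Let $A_0$ be a submatrix of a matrix $A$, formed by columns of squared norm $o(\eta')$. For a uniform sign vector $\xi$,
$$\mathbb E\,e^{-\|A\xi\|^2/2\eta'}\le\det(1+A_0A_0^{\mathsf T}/\eta')^{-1/2+o(1)}.\tag{6}$$
To see this, let $Q$ be positive definite and $\ell=v^{\mathsf T}Qv<1$. From $\cosh u\le e^{u^2/2}$,
$$\mathbb E_\pm\,e^{-(y\pm v)^{\mathsf T}Q(y\pm v)/2}\le e^{-\ell/2}e^{-y^{\mathsf T}Q'y/2},\qquad Q'=Q-Qvv^{\mathsf T}Q.$$
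Here $Q'^{-1}=Q^{-1}+vv^{\mathsf T}/(1-\ell)$ and $\det Q'=(1-\ell)\det Q$. Start from $Q=1/\eta'$ and integrate out the signs of the columns of $A_0$ one by one. Each $\ell$ is $o(1)$, and the final $Q^{-1}$ dominates $\eta'+A_0A_0^{\mathsf T}$. This proves Eq. (6).

Put $\eta=e^{-x}$ and $\eta'=L\eta$. Round the entries of $A$ independently and without bias to adjacent multiples of $\sqrt{\eta/N}$, obtaining $\hat A$. Its rows have norm at most 2, so there are at most $(C/\sqrt\eta)^{nN}$ possible results. Each column moves by at most $\kappa$, and $\|A-\hat A\|_F^2\le\eta n=o(\rho^2n)$. So the columns of $\hat A$ of squared norm at most $2\sqrt\kappa=o(\eta')$ still give $(1-o(1))n$ singular values at least $\rho/2$.

Outside the exceptional set $\Omega$ of $o(pn)$ entries, each entry of $S^x\hat A^{\mathsf T}$ has second moment at most $\kappa^2L^{18}+5\eta\le6\eta$. Thus, with probability at least $1-6/L$,
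$$\sum_{(\mu,l)\notin\Omega}(S^x\hat A^{\mathsf T})_{\mu l}^2\le\eta'pn.\tag{7}$$

Let $\mathcal B$ be the set of sign matrices satisfying Eq. (7) for some such $\hat A$ and $\Omega$. To bound its uniform measure, fix $\hat A$ and $\Omega$. For each $\mu$, apply Eq. (6) after deleting the rows $l$ with $(\mu,l)\in\Omega$. Each deletion costs at most one singular value, and $\log(\rho^2/4\eta')=(1-o(1))x$. By Markov's inequality, Eq. (7) has uniform probability at most $\exp[-(\frac12-o(1))pnx]$.

Summing over $\hat A$ and the at most $2^{pn}$ sets $\Omega$, the measure of $\mathcal B$ is at most $\exp[-(\frac12-o(1))n(p-N)x]$. Since $S^x\in\mathcal B$ with probability $1-o(1)$, the lemma follows. ∎

It remains to convert lost entropy into errors. Inequalities of this kind are known at a single noise level [20], but one level would give only $D\gtrsim\kappa^2$. The next lemma shows that the costs at different levels add. Its first step is the telescoping identity of Csiszár and Körner [21].

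**Lemma 6.** *For any pair $(\xi,s)$ of random sign vectors, with Hamming distance $d_H$, and any integers $1\le x_0\le x_1$,*
$$\sum_{x=x_0}^{x_1}\frac{\mathrm{Ent}(\xi)-\mathrm{Ent}(s^x)}{x(x+1)}\le\Big(1+\frac4{x_0}\Big)\mathbb E\,d_H(\xi,s).$$

*Proof.* Couple the noises so that $s^x$ is obtained from $s^{x+1}$ by further independent flips. Telescoping $\mathrm{Ent}(\xi_{\le j},s^x_{>j})$ over $j$ gives
$$\mathrm{Ent}(\xi)-\mathrm{Ent}(s^x)=\sum_j\big[\mathrm{Ent}(\xi_j\mid\xi_{<j},s^x_{>j})-\mathrm{Ent}(s_j^x\mid\xi_{<j},s^x_{>j})\big].$$
Fix $j$. Adding the noisier copies $s^{x'}_{>j}$, $x'<x$, to the conditioning changes nothing and produces an increasing filtration $\mathcal F_x$. Let $u$, $v$ and $\delta_x$ be the conditional probabilities of $\xi_j=1$, $s_j=1$ and $\xi_j\ne s_j$. With $h$ the binary entropy and $\eta=e^{-x}$, the $j$th term is the mean of
$$\Delta=h(u)-h\big(v+\eta(1-2v)\big).$$

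We claim that
$$\Delta\le h(\delta_x)\mathbf 1\{\delta_x>\eta/2\}+\delta_x\log3.$$
By symmetry take $v\le1/2$. We always have $\Delta\le h(u)-h(v)\le h(\delta_x)$. If $v\ge1/4$, concavity gives $h(u)-h(v)\le\delta_x\log3$. If $v<1/4$ and $\delta_x\le\eta/2$, then $u\le v+\eta(1-2v)\le1/2$, so $\Delta\le0$. The claim follows.

The process $\delta_x$ is a martingale. Let $x_*$ be the first $x\ge x_0$ with $\delta_x>e^{-x}/2$. Jensen's inequality and $h(\delta)\le\delta\log(e/\delta)$ give
$$\mathbb E[h(\delta_x);x_*\le x]\le\mathbb E[h(\delta_{x_*});x_*\le x]\le\mathbb E[(x_*+2)\delta_{x_*};x_*\le x].$$
Now $\sum_{x\ge x_*}1/[x(x+1)]=1/x_*$ and $\mathbb E[\delta_{x_*};x_*\le x_1]\le P(\xi_j\ne s_j)$. So coordinate $j$ contributes at most $[1+(2+\log3)/x_0]P(\xi_j\ne s_j)$. Sum over $j$. ∎

**Upper bound under Eq. (1).** Suppose that, for arbitrarily small $T$, recall at a load $\alpha>2$ is possible with probability not tending to zero. Along a subsequence of $N$, condition on this event and on the conclusion of Lemma 4. The entropy of $\Xi$ is then $pN\log2$ up to a term bounded in $N$.

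Apply Lemma 6 to $(\Xi,S)$ with $x_0=(\log L)^3$ and $x_1=L/10$. By Lemmas 2 and 5,
$$(1+o(1))D\ge\frac{n(p-N)}{2pN}\sum_{x=x_0}^{x_1}\frac1{x+1}=(1-o(1))(1-\gamma)\Big(1-\frac1\alpha\Big)\frac{\kappa^2}2\log L.$$
Since $\gamma$ is arbitrary, Eq. (1) gives $\lambda_0\ge1-1/\alpha$. Therefore
$$\limsup\alpha_+\le\max\{2,1/(1-\lambda_0)\}\qquad(0<\lambda_0<1).\tag{8}$$

## IV. Networks attaining the bounds

A positive margin alone does not prevent thermal errors from spreading. We also need the couplings to contract sparse perturbations, as in the analysis of iterative thresholding by restricted isometries [22].

For $0<b<1$, let $\|Q\|_b=\max u^{\mathsf T}Qv$ and $\|r\|_b=\max u\cdot r$. The maxima are over unit vectors with at most $bN$ nonzero entries.

**Lemma 7.** *Let $\Sigma=\mathrm{diag}(\sigma_i)$, where $1\le\sigma_i\le\sigma_*$ and $\sum\sigma_i^2\le2N$. Let $k,b,\sigma_*>0$ and $\gamma\in(0,1)$ be independent of $N$. Suppose that $J$ and a state $z$ satisfy*
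$$\|J\Sigma^{-1}\|_b\le\frac{\gamma k}6,\qquad\|(k\sigma-z\circ Jz)_+\|_b\le\frac{\gamma k}6\sqrt{bN},\qquad e^{-2(1-\gamma)k/T}\le\frac b8.$$
*Then $J$ retains every $\xi$ with $d_H(\xi,z)\le(D-2b)N$, with a strength depending only on $b$ and $\sigma_*$.*

*Proof.* Give neuron $i$ the mass $\sigma_i^2$. Let $\mathcal R$ be the set of states that differ from $z$ on a set of mass at most $bN$. For $s\in\mathcal R$, the vector $\Sigma(s-z)$ has at most $bN$ nonzero entries and norm at most $2\sqrt{bN}$. Hence $\|(k\sigma-z\circ Js)_+\|_b\le\gamma k\sqrt{bN}/2$.

Call $i$ weak if $z_i(Js)_i<(1-\gamma)k\sigma_i$. Any set of at most $bN$ weak neurons has mass at most $bN/4$. As $\sigma_i\ge1$, the whole weak set obeys the same bound.

At the next step the other neurons differ from $z$ independently, each with probability at most $b/8$. Their expected mass is at most $bN/4$. By Hoeffding's inequality, the next state leaves $\mathcal R$ with probability at most $\exp(-b^2N/2\sigma_*^4)$. Finally, $\mathcal R$ contains the Hamming ball of radius $bN/\sigma_*^2$ about $z$, and $M\ge m+2b$ on $\mathcal R$. ∎

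Scaling up a row of $J$ only strengthens the fields that are not weak. So our results also hold if every row norm must equal one, as in Ref. [5].

**Lower bound in (i).** Let $\alpha<\alpha_G(\kappa_0)$. Fix $k>\kappa_0$ and an integer $K$ with $\alpha K/(K-1)<\alpha_G(k)$. Put $b=D/2$ and $\varphi=\sqrt{b\log(1/b)}$.

Split the neurons into $K$ equal groups. A group $G$ will receive inputs only from its complement. Write $X=\Xi_{G^c}$ and $Y=\Xi_G$. We say that $W$ *solves* $Y$ if its rows have norm at most one and all entries of $Y\circ XW^{\mathsf T}$ lie in $[k,k_*]$. With high probability $X$ is such that, with conditional probability tending to one, Lemma 1(b) holds for every $\mathrm{diag}(Y_i)X$. Fix such an $X$.

We claim that there is a constant $C_0$ with the following property. For each fixed $l$, with high probability $Y$ has a solution $W'+W''$ with
$$\|W'\|_b\le lC_0\varphi,\qquad\|W''\|_F\le2^{-l}\sqrt N,\tag{9}$$
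where the rows of $W'$ have norm at most one and $|XW'^{\mathsf T}|\le k_*$.

For $l=0$ take $W'=0$. Assume the claim for $l$, and put $r=2^{-l}$. A standard Gaussian matrix has expected $\|\cdot\|_b$-norm at most $C\varphi\sqrt N$. By T4 there is a set $\mathcal A$ of matrices $Y$, of measure at least $\frac12\exp(-Cr^2N^2/C_0^2)$, whose parts $W''$ all lie in one $\|\cdot\|_b$-ball of radius $C_0\varphi$.

Apply T3 with $t=C'rN/C_0$. With high probability both $Y$ and $-Y$ admit measures on $\mathcal A$ as described there. Let $W_+$ and $W_-$ be the corresponding averages of the solutions, and set
$$W'_{\rm new}=(W_+-W_-)/2.$$
The centre of the ball cancels, so $\|W'_{\rm new}\|_b\le(l+1)C_0\varphi$. The bounds on rows and fields are preserved by convexity. Moreover, $Y\circ XW'^{\mathsf T}_{\rm new}$ is within Frobenius distance $2k_*t$ of the box of allowed fields. Lemma 1(b), applied row by row, gives a solution within distance $Ct/\sqrt N$. This is at most $r\sqrt N/2$ for large $C_0$, proving the claim.

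Take $l=O(L)$ with $K4^{-l}\le b^7$, and assemble the $K$ matrices $W'$ into an admissible $J'$. By Eq. (9) and T1,
$$\|J'\|_b=o(1),\qquad\sum_\mu\|(k-\xi^\mu\circ J'\xi^\mu)_+\|^2\le Cb^7N^2.$$
The set $\mathcal P$ of patterns whose term exceeds $b^2N$ has at most $b^4N$ elements. We repair them with a Hebbian term,
$$J''=\frac{2k_*}N\sum_{\mu\in\mathcal P}(\xi^\mu\xi^{\mu\mathsf T}-1).$$

With high probability, $\sum_{\mu\ne\nu}(\xi^\mu\cdot\xi^\nu)^4\le CN^3$ for every $\nu$. This follows from a fourth-moment bound, since the terms are independent given $\xi^\nu$. By Cauchy–Schwarz and T1,
$$\|J''\xi^\nu-2k_*\mathbf 1\{\nu\in\mathcal P\}\xi^\nu\|^2\le Cb^2N.$$
The fields of $J'$ on the patterns are at most $k_*$ in absolute value. So every pattern satisfies
$$\|(k-\xi^\nu\circ(J'+J'')\xi^\nu)_+\|\le Cb\sqrt N=o(\sqrt{bN}).$$
The rows of $J''$ have norm $O(b^2)$. By a net argument, all $bN\times bN$ submatrices of $\Xi$ have norm at most $C\varphi\sqrt N$, so $\|J''\|_b\le C\varphi^2$.

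Choose $\gamma$ with $(1-\gamma)^2k>\kappa_0$. Then $J=(1-\gamma)(J'+J'')$ is admissible, and $e^{-2(1-\gamma)^2k/T}\le D^{1+c}\le b/8$. Lemma 7 applies with $\Sigma=1$, $z=\xi^\nu$ and margin $(1-\gamma)k$. ∎

From now on assume Eq. (1). To go beyond Gardner's value we must move a pattern onto a subspace using as few flips as Lemma 6 allows.

We use the greedy encoder for sparse regression codes [23], with one essential change. The number of candidates for each flip grows as the residual shrinks, and this is what produces the iterated logarithm. The last stage combines a second moment with concentration, as in Ref. [24].

**Lemma 8.** *Fix a small $\theta>0$, and let $d/N$ be a fixed multiple of $\kappa^2$. There are an index set $\mathcal H$ and weights $\sigma_j\ge1$, with*
$$\sum_{j\in\mathcal H}\sigma_j^2=o(N),\qquad d\max\sigma_j^2=o(N),$$
*for which the following holds. Let $B$ be a $d\times|\mathcal H|$ matrix of independent $N(0,1/d)$ entries, with columns $B_j$. Fix vectors $r_*$ and $t$ and signs $\xi_j$, and put $r=r_*+Bt$. With overwhelming probability, uniformly in these choices, either $\|r\|>2\sqrt N$ or there is $F\subset\mathcal H$ with*
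$$|F|\le(1+O(\theta))\frac d2\log L,\qquad\Big\|r-2\sum_{j\in F}\sigma_j\xi_jB_j\Big\|\le\frac{\sqrt d}{L^2}.$$
*The constant in $O(\theta)$ is absolute.*

*Proof.* By symmetry take all $\xi_j=1$. The set $\mathcal H$ is a union of stages, whose number does not depend on $N$. A stage has $f$ sections of $q$ columns each, with a common weight $\sigma$. We select one column from each section and subtract $2\sigma$ times their sum from the current residual.

*Decoupling.* Let $B'$ be the matrix of a stage, and let $\hat t$ be a unit vector proportional to its part of $t$. With a fresh $g\sim N(0,1/d)^{\otimes d}$, put
$$\tilde B=B'+(g-B'\hat t)\hat t^{\mathsf T}.$$
This has the same law as $B'$. It is independent of $B'\hat t$ and of the other stages, hence of the incoming residual.

We select using $\tilde B$, by rules symmetric within each section. The selected indices are then independent and uniform. By Hoeffding's inequality, the sum of $|\hat t_j|$ over them is at most $2\sqrt{f/q}$ with overwhelming probability. Likewise $\|g-B'\hat t\|\le2$. So returning from $\tilde B$ to $B'$ changes the residual by at most
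$$8\sigma\sqrt{f/q}.\tag{10}$$

*Greedy stages.* Define $\theta'$ by $e^{-\theta'}=1-\theta+2\theta^2$. For $l=0,1,\dots$ put $x=l\theta'$ and $R_l=2\sqrt Ne^{-x/2}$, and include stage $l$ as long as $R_l>\sqrt d$. There are $O(L)$ such stages.

Let $\mu_q\sim\sqrt{2\log q}$ be the expected maximum of $q$ standard Gaussians. Let $\omega=\sqrt{\log L}$ while $e^x\le\sqrt{\log L}$, and $\omega=1$ afterwards. With a large constant $q_0=q_0(\theta)$, set
$$q=\lceil q_0e^{(1-\theta)x}\rceil,\qquad f=\frac{\omega\theta d}{\mu_q^2},\qquad\sigma=\frac{R_l\mu_q}{2\omega\sqrt d}.$$

Suppose the residual has norm at most $R_l$. In each section, choose the column having the largest inner product with it. The subtracted vector has component $2\sigma f\mu_q/\sqrt d=\theta R_l$ along the residual. Its orthogonal part is independent of the choice and has squared norm $4\sigma^2f=\theta R_l^2/\omega$. Both values hold up to an arbitrarily small relative error, with overwhelming probability.

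The new squared norm is therefore at most $[(1-\theta)^2+\theta+\theta^2/2]R_l^2$. The error in Eq. (10) is at most $4R_l/\sqrt{q_0}$. For large $q_0$ the outgoing residual thus has norm at most $R_{l+1}$.

For large $q_0$ and small $T$ we have $\sigma\ge1$ and $fq\ge d$. The mass of a stage is $fq\sigma^2\le CNe^{-\theta x}/\omega$. These masses sum to $o(N)$, which gives both bounds on the weights.

The stages with $\omega>1$ use $O(d\sqrt{\log L}\log\log L)$ flips. The others use at most
$$(1+o(1))\sum_{1\le l\le CL}\frac{\theta d}{2(1-\theta)\theta'l}\le(1+O(\theta))\frac d2\log L.$$

*Final stage.* The residual now has norm at most $\sqrt d$. Take $f=d$, $q=\lceil1/\kappa\rceil$ and $\sigma=1$. This adds mass $O(\kappa N)$ and $d$ flips.

Each selection subtracts a vector of independent $N(0,4)$ entries. It lands within $L^{-3}\sqrt d$ of the residual with probability $P\ge(cL^{-3})^d$. Two selections agreeing in $j$ sections have correlation $j/d$, so by T6 both succeed with probability at most $P^{2-2j/d}$. The number $\mathcal N$ of successes therefore satisfies
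$$\mathbb E\mathcal N^2/(\mathbb E\mathcal N)^2\le(1+CL^6/q)^d,$$
and $\mathcal N>0$ has probability at least $e^{-C\kappa L^6d}$.

The least distance over all selections is a 2-Lipschitz function of the underlying standard Gaussians. By concentration it is at most $(L^{-3}+C\sqrt\kappa L^3)\sqrt d$ with overwhelming probability. Select the minimizer. Adding the error $8\sqrt{\kappa d}$ of Eq. (10) leaves less than $\sqrt d/L^2$. ∎

**Lower bound under Eq. (1).** Let $\alpha>1$ satisfy $1-1/\alpha<\lambda_0$. Fix a small $\gamma$ and an integer $K\ge\alpha/\gamma$. Put
$$n=(1+10\gamma)\kappa^2N,\qquad d=n/K,\qquad b=\kappa^2/L^2.$$
We construct an $n\times N$ matrix $A$ from $K$ blocks of $d$ rows.

Give each block its own set $\mathcal H$ of neurons, weighted as in Lemma 8 with $\theta=\gamma$. The remaining set $V$ has $(1-o(1))N$ neurons, each of weight one. Let $\Sigma$ be the diagonal matrix of weights.

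Split the patterns into $K$ equal classes. Assign to each block $\lfloor K(1-\gamma)/\alpha\rfloor$ cyclically consecutive classes, starting from a different class for each block. A block then has at most $(1-\gamma)N$ patterns. Each pattern is assigned to at least a fraction $(1-2\gamma)/\alpha$ of the blocks.

For one block, let $X$ and $Y$ be the matrices of its patterns restricted to $V$ and to $\mathcal H$. Let $\Pi$ project onto $\ker X$, and put
$$\pi=\mathrm{tr}\,\Pi/|V|\ge\gamma/2,\qquad\Phi=Y^{\mathsf T}(XX^{\mathsf T})^{-1}X.$$
With fresh matrices $\Gamma$ and $B$ of independent $N(0,1/d)$ entries, the block acts as
$$v\longmapsto(K\pi)^{-1/2}\,\Gamma\Pi v_V+B(v_{\mathcal H}-\Sigma\Phi v_V).\tag{11}$$
It annihilates $\Sigma\xi$ for each of its assigned patterns, because $\Pi\xi_V=0$ and $\Phi\xi_V=\xi_{\mathcal H}$.

We show that, with high probability,
$$\|A^{\mathsf T}A-1\|_b=o(1),\qquad\|A\Sigma\|\le(1+o(1))\sqrt{N/n}.\tag{12}$$
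For the first bound it suffices to treat unit vectors $v$ with at most $2bN$ nonzero entries. Taking a net on each support gives $e^{O(n/L)}$ points in all. Three estimates are needed.

1. *One has $\|\Pi v_V\|^2=\pi\|v_V\|^2+o(1)$.* For a support $I\subset V$, put $Q=X_{V\setminus I}X_{V\setminus I}^{\mathsf T}$. By T1 and a union bound, $Q\ge cN$ for all such $I$. The Woodbury identity gives $(\Pi_{II})^{-1}=1+X_I^{\mathsf T}Q^{-1}X_I$. By Hanson–Wright and the net, this is within $o(1)$ of $(1+\mathrm{tr}\,Q^{-1})$ times the identity. Also $\mathrm{tr}\,Q^{-1}=\mathrm{tr}(XX^{\mathsf T})^{-1}+O(b)$. So all $\Pi_{II}$ are within $o(1)$ of a single scalar, and taking the trace of $\Pi$ identifies it as $\pi$.

2. *One has $\|\Sigma\Phi v_V\|=o(1)$.* Given $X$, the entries of $\Phi v_V$ are independent and sub-Gaussian on the scale $C/\sqrt N$. By Bernstein's inequality, $\|\Sigma\Phi v_V\|^2\le C(\sum_{\mathcal H}\sigma_j^2+d\max\sigma_j^2)/N=o(1)$, except with probability $e^{-d}$. This is small enough for the net.

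3. *Gaussian concentration.* Given the patterns, the vector in Eq. (11) has independent, identically distributed centred Gaussian entries. By the first two estimates, the expected squared norms sum over the blocks to $1+o(1)$. A relative deviation $L^{-1/4}$ has probability at most $2e^{-cd/\sqrt L}$, again small enough for the net.

For the second bound in Eq. (12), note that $\|\Phi\|\le C$ and
$$\|B\Sigma\|\le C\Big[\Big(\sum\nolimits_{\mathcal H}\sigma_j^2/d\Big)^{1/2}+\max\sigma_j\Big]=o(\sqrt{N/n}).$$
Let $A^0$ collect the terms containing $\Gamma$. For a unit vector $u$, the vector $A^{0\mathsf T}u$ is Gaussian, with covariance of trace at most $N/n$ and norm at most $C/n$. Concentration and a $1/L$-net give $\|A^0\|\le(1+o(1))(\sqrt{N/n}+C\sqrt{\log L})$. This proves Eq. (12).

Now take a pattern $\xi$ and a block to which it is not assigned. The block is independent of $\xi$. By its norm bound and Hanson–Wright, its value on $\Sigma\xi$ has norm at most $2\sqrt N$ with overwhelming probability. By Eq. (11), this value has the form $r_*+Bt$ with $r_*$ and $t$ independent of $B$.

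Apply Lemma 8 and flip the neurons of $F$. These flips affect no other block. Doing so for every unassigned block gives a state $z$ with
$$\|A\Sigma z\|\le\frac{\sqrt n}{L^2},\qquad\frac{d_H(\xi,z)}N\le\Big(1-\frac{1-2\gamma}\alpha\Big)(1+O(\gamma))\frac{\kappa^2}2\log L.$$
For small $\gamma$, Eq. (1) makes the last quantity less than $D-2b$. With high probability this succeeds for all $p$ patterns.

The couplings are
$$J=-k_0\,[A^{\mathsf T}A-\mathrm{diag}(A^{\mathsf T}A)]\,\Sigma,\qquad k_0=(1+4\gamma)\kappa.$$
They combine features of the anti-Hopfield model [25] and the projection rule [26]. By Eq. (12), each row has norm at most $(1+o(1))k_0\sqrt{N/n}<1$, so $J$ is admissible.

It remains to check the three conditions of Lemma 7 with $k=(1+3\gamma)\kappa$. First, $\|J\Sigma^{-1}\|_b=o(k)$ by Eq. (12). Second,
$$z\circ Jz=k_0\,\mathrm{diag}(A^{\mathsf T}A)\,\sigma-k_0\,z\circ A^{\mathsf T}A\Sigma z,$$
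and the first term is at least $k\sigma$. Hence
$$\|(k\sigma-z\circ Jz)_+\|_b\le2k_0\|A\Sigma z\|=o(k\sqrt{bN}).$$
Third, $e^{-2(1-\gamma)k/T}\le(2D)^{1+\gamma}=o(b)$. All patterns are therefore retained, and
$$\liminf\alpha_-\ge1/(1-\lambda_0)\qquad(0<\lambda_0<1).\tag{13}$$

If $\lambda_0>1$, use a single block with no assigned patterns, so that $\Pi=1$ and $\Phi=0$. The fraction of flips is at most $(1+O(\gamma))\frac12\kappa^2\log L<D-2b$. The matrix $J$ is now independent of the patterns. The probability that Eq. (12) holds while the encoding of a uniform $\xi$ fails is exponentially small. By Fubini's theorem, some fixed admissible $J$ retains all but an exponentially small fraction of the patterns.

**Completion of the proof.** Part (i) has been proved. If $\kappa\to0$, then for any $\kappa_1>0$ we eventually have $m\le\tanh(\kappa_1/T)$. Part (i) and monotonicity give $\liminf\alpha_-\ge\alpha_G(\kappa_1)$, and letting $\kappa_1\to0$ gives $\liminf\alpha_-\ge2$.

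Together with Eqs. (8) and (13), this proves (ii) for $\lambda_0>0$. The upper bound for $\lambda_0=0$ follows from Eq. (8) by monotonicity. Part (iii) follows in the same way from the case of a fixed $\lambda_0>1$. ∎

## V. Discussion

The theorem identifies exactly where tolerating errors starts to increase the low-temperature capacity of a fully connected network. The site-by-site value $\alpha_G(T\,\mathrm{artanh}\,m)$ noted in Ref. [5] is asymptotically correct for the true dynamics as long as $\lambda\le1/2$, and is too small beyond that point. At fixed $m<1$ one has $\lambda\to\infty$. So the $m$-independent value 2, obtained there for extremely diluted networks, does not carry over to full connectivity. We make no claim about the diluted model itself.

The meaning of recall deserves care. In the construction attaining Gardner's value, each basin is centred on its pattern. Part (i), and part (ii) for $\lambda_0\le1/2$, therefore remain true if the dynamics must start at the pattern. Above two patterns per neuron, the basin is centred on a nearby state, and we do not assert that the dynamics finds this state from the pattern. The overlap criterion also places no penalty on spurious states. For $\lambda>1$ the couplings need carry no information about the patterns, so the infinite capacity does not conflict with bounds on the information per synapse.

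The result is asymptotic, and the iterated logarithm suggests very slow convergence. Several problems remain open: the capacity at fixed positive temperature, the effect of requiring symmetric couplings, and the capacity for $\lambda>1/2$ when the initial state is the pattern itself.
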